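# Stochastic Douglas-Rachford Splitting at the Optimal Rate: Variance, Last Iterate, and Mini-batch Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bumin and Huang proved that the averaged iterate of stochastic Douglas-Rachford splitting (SDRS) has expected error at most $GD/\sqrt T$ after $T$ iterations. Here each of the $n$ convex losses is $G$-Lipschitz and $D$ is the initial distance to a solution. We replace $G$ by two quantities that never exceed it: the Lipschitz constant $L$ of the average loss and the standard deviation $\sigma$ of the sampled subgradients. Without any smoothness, the last iterate of SDRS attains $\mathcal O(\sigma D/\sqrt T+LD/T)$, and we prove a strongly convex counterpart. No step sizes or batch size can improve the convex rate for the existing mini-batch scheme. We then move the offsets of that scheme from the processors to the samples. With two samples per iteration, the last iterate attains $\mathcal O\big((L+\sigma\sqrt{\min\{T,n\}})D/T\big)$. This improves the worst-case finite-sum rate $\sqrt n\,GD/T$ by a factor of up to $\sqrt n$. For $\sigma\le L$, we prove a matching lower bound for all proximal span methods.

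## 1 Introduction

Many learning tasks take the form of regularized empirical risk minimization,

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad F(w)=f(w)+g(w),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with convex losses $f_i$ and a convex regularizer $g$. We consider methods that access these functions only through their proximal operators, $\operatorname{Prox}_h(z)=\arg\min_w h(w)+\frac12\|w-z\|^2$.

Bumin & Huang (2022) extended the analysis of the stochastic proximal point algorithm (SPPA) by Bertsekas (2011) to stochastic Douglas-Rachford splitting (SDRS). For $G$-Lipschitz losses, their main theorem bounds the expected gap of a weighted average of the iterates by $(D^2+G^2\sum_t\lambda_t^2)/(2\sum_t\lambda_t)$. The best step sizes $\lambda_t$ give $GD/\sqrt T$. For the last iterate of SPPA, Vaidyan et al. (2026) proved the rate $\mathcal O(\log T/\sqrt T)$, and Cesari & Colomboni (2026) removed the logarithm in fixed dimension. These bounds scale with the size of the subgradients, however little the samples differ.

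Finer rates are known for other algorithms. The variance governs the leading term for proximal stochastic gradient methods on smooth losses (see Condat & Richtárik, 2026), and for methods that combine smoothing with momentum (Ouyang & Gray, 2012). Momentum also gives $\mathcal O(1/T)$ last-iterate rates for deterministic and randomized primal-dual methods (Li & Lin, 2016; Tran-Dinh & Liu, 2020). For finite sums of $G$-Lipschitz functions, Woodworth & Srebro (2016) showed that order $\sqrt n\,GD/\varepsilon$ proximal calls are necessary and sufficient for small $\varepsilon$. Methods based on second-order similarity (Khaled & Jin, 2023) benefit from agreement among the samples, but need the differences $f_i-f$ to be smooth. Two questions remain for fully nonsmooth problems:

1. Is the rate of SDRS itself governed by the variance, and does its last iterate attain that rate?
2. Can a mini-batch make the method faster, with the finite-sum factor $\sqrt n$ multiplying only the noise?

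In this paper we answer both. Let $L$ be the Lipschitz constant of $f$, and let $\sigma^2$ bound the variance of the subgradients. For $G$-Lipschitz losses we may take $L,\sigma\le G$.

| Method | Output | Expected gap |
|---|---|---|
| SDRS (Bumin & Huang) | average | $GD/\sqrt T$ |
| SDRS (Proposition 2.6) | average | $\sigma D/\sqrt T+2LD/T$ |
| SDRS (Corollary 2.5) | last iterate | $5\sigma D/\sqrt T+20LD/T$ |
| Algorithm 2, batch size 2 (Theorem 2.8) | last iterate | $31\big(L+\sigma\sqrt{\min\{T,n\}}\big)D/T$ |

The last row corresponds to

$$\mathcal O\Big(\frac{LD}{\varepsilon}+\min\Big\{\frac{\sigma^2D^2}{\varepsilon^2},\ \frac{\sqrt n\,\sigma D}{\varepsilon}\Big\}\Big)$$

proximal calls. To our knowledge, this complexity has not previously been established for any algorithm on this class. Matching lower bounds are given in §3.

### 1.1 Stochastic Douglas-Rachford splitting (SDRS)

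Algorithm 1 is the iteration studied by Bumin & Huang, up to notation, except that it returns its last iterate. When $g=0$ it is SPPA.

> **Algorithm 1** SDRS
>
> Given $z_1$, for $t=1,\dots,T$:
> 1. $w_t\leftarrow\operatorname{Prox}_{\lambda_tg}(z_t)$
> 2. draw $i_t$ uniformly from $\{1,\dots,n\}$
> 3. $z_{t+1}\leftarrow z_t+\operatorname{Prox}_{\lambda_tf_{i_t}}(2w_t-z_t)-w_t$
>
> Return $w_T$.

### 1.2 SDRS with mini-batch and memory

The mini-batch scheme of Bumin & Huang keeps $p$ copies of $z_t$, all started at $z_1$. Writing $\bar z_t$ for their mean, it draws independent indices $i_t^{(k)}$ and sets

$$w_t=\operatorname{Prox}_{\lambda_tg}(\bar z_t),\qquad z^{(k)}_{t+1}=z_t^{(k)}+\operatorname{Prox}_{\lambda_tf_{i_t^{(k)}}}\big(2w_t-z_t^{(k)}\big)-w_t. \tag{2}$$

Processor $k$ thus shifts the common point $2w_t-\bar z_t$ by the offset $\bar z_t-z_t^{(k)}$. This offset was computed from earlier draws and is unrelated to the current one. Algorithm 2 instead keeps one offset per sample. It uses the quantities

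$$\Lambda_t=\sum_{s=t}^T\lambda_s,\qquad \theta_t=\frac{\lambda_t}{\Lambda_t},$$

which satisfy $\theta_T=1$ and $\Lambda_{t+1}=(1-\theta_t)\Lambda_t$.

> **Algorithm 2** SDRS with mini-batch and memory
>
> Given $z_1$ and $c_{1,1}=\dots=c_{1,n}=0$, for $t=1,\dots,T$:
> 1. $w_t\leftarrow\operatorname{Prox}_{\lambda_tg}(z_t)$
> 2. draw a uniformly random subset $S_t\subseteq\{1,\dots,n\}$ of size $p$
> 3. $y_{t,i}\leftarrow\operatorname{Prox}_{\lambda_tf_i}(2w_t-z_t+c_{t,i})$ for $i\in S_t$, and $\bar y_t\leftarrow\frac1p\sum_{i\in S_t}y_{t,i}$
> 4. $z_{t+1}\leftarrow z_t+\bar y_t-w_t$
> 5. $c_{t+1,i}\leftarrow(1-\theta_t)(c_{t,i}-\Delta_{t,i})$, where $\Delta_{t,i}=y_{t,i}-\bar y_t$ for $i\in S_t$ and $\Delta_{t,i}=0$ otherwise
>
> Return $w_T$.

The offsets always sum to zero. For $p=1$ they vanish and we recover Algorithm 1. Line 3 can run in parallel. If $c_{t,i}/\Lambda_t$ is stored, line 5 touches only the sampled indices. The method stores $n$ vectors and needs no initial pass over the data.

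Per-sample memory appears in Point-SAGA (Defazio, 2016) and in the stochastic multi-proximal method (Condat et al., 2025). Zero-sum corrections within a sampled group appear in TAMUNA (Condat et al., 2023).

## 2 Convergence Analysis

Throughout, each $f_i:\mathbb R^d\to\mathbb R$ is convex, $g$ is proper, closed and convex, and $F$ has a minimizer $w_\star$ with value $F_\star$. We write $\mu\ge0$ for a strong convexity parameter of $g$. The initial point is independent of the draws and satisfies $\mathrm E\|z_1-w_\star\|^2\le D^2$, where $D>0$. Step sizes are positive and deterministic.

**Assumption 2.1.** The average loss $f$ is $L$-Lipschitz, with $L>0$. At every $w$ there are subgradients $s_i\in\partial f_i(w)$, with mean $\bar s$, such that $\frac1n\sum_i\|s_i-\bar s\|^2\le\sigma^2$.

Bold letters denote $n$-tuples of vectors, with inner product $\langle\boldsymbol c,\boldsymbol\delta\rangle=\frac1n\sum_i\langle c_i,\delta_i\rangle$. If $\boldsymbol\delta$ has mean zero, then $\sum_i\langle s_i,\delta_i\rangle=\sum_i\langle s_i-\bar s,\delta_i\rangle$. The subgradient and Cauchy–Schwarz inequalities therefore give

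$$f(w)\le\frac1n\sum_if_i(w+\delta_i)+\sigma\|\boldsymbol\delta\|. \tag{3}$$

This is our only use of the variance bound.

### 2.1 Generic convex case

The two lemmas below serve both algorithms. Let $r_t=2w_t-z_t$. For the analysis, define $y_{t,i}=\operatorname{Prox}_{\lambda_tf_i}(r_t+c_{t,i})$ for every $i$, sampled or not, and set

$$m_t=\frac1n\sum_iy_{t,i},\qquad u_t=m_t-w_t,\qquad \delta_{t,i}=y_{t,i}-m_t,\qquad H_t=\frac1n\sum_if_i(y_{t,i})+g(w_t).$$

These quantities are determined by the history $\mathcal F_t$ before the $t$-th draw. We write $\mathrm E_t$ for expectation given $\mathcal F_t$. Then

$$z_{t+1}=z_t+u_t+\xi_t,\qquad \xi_t=\frac1p\sum_{i\in S_t}\delta_{t,i},\qquad \mathrm E_t\xi_t=0.$$

**Lemma 2.2.** *Under Assumption 2.1, every $v\in\operatorname{dom}g$ satisfies*

$$\lambda_t\big(H_t-F(v)\big)+\frac{\lambda_t\mu}2\|w_t-v\|^2\le-\langle z_t-v,u_t\rangle-\|u_t\|^2+\langle\boldsymbol c_t,\boldsymbol\delta_t\rangle-\|\boldsymbol\delta_t\|^2. \tag{4}$$

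*Moreover, $\|m_t-r_t\|\le\lambda_tL$. If $\boldsymbol c_t=0$, then $\|\boldsymbol\delta_t\|\le\lambda_t\sigma$.*

*Proof.* Drop the index $t$. We have $z-w\in\lambda\partial g(w)$ and $r+c_i-y_i\in\lambda\partial f_i(y_i)$. Since $\boldsymbol c$ and $\boldsymbol\delta$ have mean zero,

$$\lambda\big(g(w)-g(v)\big)+\frac{\lambda\mu}2\|w-v\|^2\le\langle z-w,w-v\rangle,$$

$$\lambda\Big(\frac1n\sum_if_i(y_i)-f(v)\Big)\le\langle r-m,m-v\rangle+\langle\boldsymbol c-\boldsymbol\delta,\boldsymbol\delta\rangle. \tag{5}$$

Adding these and substituting $m=w+u$ and $r-m=w-z-u$ gives (4).

Inequality (5) holds for all $v\in\mathbb R^d$, so $f$ has an affine minorant of slope $(r-m)/\lambda$. As $f$ is $L$-Lipschitz, this slope has norm at most $L$. If $\boldsymbol c=0$, then (5) at $v=m$ and (3) give $\|\boldsymbol\delta\|^2\le\lambda\sigma\|\boldsymbol\delta\|$. □

Let $\eta_t=\theta_{t+1}+|\theta_{t+1}/\theta_t-1|$ for $t<T$, and $\eta_T=1$. Besides $\Lambda_1$, the step sizes enter our bounds through

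$$B=\sum_{t\le T}\frac{\lambda_t^2}{\Lambda_t},\qquad J=\sum_{t<T}\frac{\theta_t\lambda_t^2}{\Lambda_{t+1}},\qquad K^2=\sum_{t\le T}\lambda_t\eta_t^2.$$

For any sequence $u=(u_t)$ in a Euclidean space, define its *moving average* by $e_1=0$ and $e_{t+1}=(1-\theta_t)e_t+\theta_tu_t$, and put

$$\mathcal M(u)=\sum_{t\le T}\theta_t\|e_t\|+\|e_{T+1}\|.$$

Summing $\|e_{t+1}\|-\|e_t\|+\theta_t\|e_t\|\le\theta_t\|u_t\|$ gives

$$\mathcal M(u)\le\sum_{t\le T}\theta_t\|u_t\|. \tag{6}$$

The next lemma captures the cancellation that (6) ignores.

**Lemma 2.3.** *Consider square-integrable sequences in a Euclidean space such that*

$$a_{t+1}=(1-\theta_t)(a_t+u_t+\xi_t)+\theta_tq_t\qquad(t<T).$$

*Suppose $a_t,u_t$ are $\mathcal F_t$-measurable, $\xi_t,q_t$ are $\mathcal F_{t+1}$-measurable, and $\mathrm E_t\xi_t=0$. Then for every $\beta\ge0$,*

$$\mathrm E\Big[\beta\mathcal M(u)-\sum_{t\le T}\frac{\langle a_t,u_t\rangle+\frac12\|u_t\|^2}{\Lambda_t}\Big]\le\frac12(R+\beta K)^2, \tag{7}$$

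*where*

$$R^2=\mathrm E\Big[\frac{\|a_1\|^2}{\Lambda_1}+\sum_{t<T}\Big(\frac{\|\xi_t\|^2}{\Lambda_t}+\frac{\theta_t\|q_t\|^2}{\Lambda_{t+1}}\Big)\Big].$$

*Proof.* The variables $\xi_T,q_T$ play no role, so set them to zero. Let $b_t=a_t+u_t+\xi_t-q_t$, and use the norm $[b]^2=\mathrm E\sum_{t\le T}\theta_t\|b_t\|^2/\Lambda_t$ on random sequences. For $t<T$, the identity

$$\|(1-\theta)x+\theta q\|^2=(1-\theta)\|x\|^2+\theta\|q\|^2-\theta(1-\theta)\|x-q\|^2,$$

divided by $\Lambda_{t+1}$, gives

$$\frac{\theta_t\|b_t\|^2}{\Lambda_t}=\frac{\|a_t+u_t+\xi_t\|^2}{\Lambda_t}-\frac{\|a_{t+1}\|^2}{\Lambda_{t+1}}+\frac{\theta_t\|q_t\|^2}{\Lambda_{t+1}}.$$

For $t=T$ the same equation holds without the last two terms. Summing and taking expectations,

$$[b]^2=R^2+2\,\mathrm E\sum_{t\le T}\frac{\langle a_t,u_t\rangle+\frac12\|u_t\|^2}{\Lambda_t}. \tag{8}$$

Now run the recursion with the same $a_1,\xi_t,q_t$, but with every $u_t$ replaced by zero. Let $\hat b$ be the resulting counterpart of $b$. Equation (8) for this run gives $[\hat b]=R$. The difference $h=b-\hat b$ therefore satisfies

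$$h_1=u_1,\qquad h_{t+1}=(1-\theta_t)h_t+u_{t+1},\qquad [h]\le[b]+R.$$

Put $\rho_t=e_{t+1}-\theta_th_t$. Substituting the recursions for $e$ and $h$ gives $\rho_1=0$ and

$$\rho_{t+1}=(1-\theta_{t+1})\rho_t+(\theta_t-\theta_{t+1})h_t.$$

Hence, for $t<T$,

$$\theta_{t+1}\|e_{t+1}\|\le\theta_{t+1}\theta_t\|h_t\|+\theta_{t+1}\|\rho_t\|\le\theta_t\eta_t\|h_t\|+\|\rho_t\|-\|\rho_{t+1}\|.$$

Also $\|e_{T+1}\|\le\|h_T\|+\|\rho_T\|$. Adding these inequalities yields $\mathcal M(u)\le\sum_t\theta_t\eta_t\|h_t\|$. By Cauchy–Schwarz, $\mathrm E\mathcal M(u)\le K[h]$. In view of (8), the left side of (7) is at most

$$\beta K\big([b]+R\big)-\tfrac12[b]^2+\tfrac12R^2\le\tfrac12(R+\beta K)^2.\qquad\square$$

**Theorem 2.4.** *Under Assumption 2.1, Algorithm 1 with any positive step sizes satisfies*

$$\mathrm EF(w_T)-F_\star\le\frac{D^2}{\Lambda_1}+\sigma^2(B+J)+L^2(J+K^2). \tag{9}$$

*Proof.* The argument up to (11) is valid for both algorithms. Let $v_1=w_\star$ and $v_{t+1}=(1-\theta_t)v_t+\theta_tw_t$. Then $v_t\in\operatorname{dom}g$ and $v_{T+1}=w_T$. Let $e_t$ and $\tilde{\boldsymbol e}_t$ be the moving averages of $u_t$ and $\boldsymbol\delta_t$, and define

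$$\Phi_t=\frac1n\sum_if_i(v_t+e_t+\tilde e_{t,i})+g(v_t).$$

Thus $\Phi_1=F_\star$. Since $w_t+u_t+\delta_{t,i}=y_{t,i}$, convexity gives

$$\Phi_{t+1}-\Phi_t\le\theta_t(H_t-\Phi_t).$$

The Lipschitz property of $f$ and (3) give

$$F(v_t)\le\Phi_t+L\|e_t\|+\sigma\|\tilde{\boldsymbol e}_t\|.$$

Use the second inequality on the right side of the first, sum over $t$, and use the second once more at $T+1$. The result is

$$F(w_T)-F_\star\le\sum_t\theta_t\big(H_t-F(v_t)\big)+L\mathcal M(u)+\sigma\mathcal M(\boldsymbol\delta).$$

The sequence $a_t=z_t-v_t$ obeys the recursion of Lemma 2.3 with $q_t=z_{t+1}-w_t=m_t-r_t+\xi_t$. Apply (4) at $v=v_t$, and then Lemma 2.3 with $\beta=L$:

$$\mathrm EF(w_T)-F_\star\le\frac12(R+LK)^2+\mathrm E\Big[\sigma\mathcal M(\boldsymbol\delta)+\sum_t\frac{\langle\boldsymbol c_t,\boldsymbol\delta_t\rangle}{\Lambda_t}\Big]-W, \tag{10}$$

where $W=\mathrm E\sum_{t\le T}\|\boldsymbol\delta_t\|^2/\Lambda_t$. Lemma 2.2 gives $\mathrm E\|q_t\|^2\le\lambda_t^2L^2+\mathrm E\|\xi_t\|^2$, so

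$$R^2\le\frac{D^2}{\Lambda_1}+L^2J+\sum_{t<T}\Big(\frac1{\Lambda_t}+\frac{\theta_t}{\Lambda_{t+1}}\Big)\mathrm E\|\xi_t\|^2. \tag{11}$$

For Algorithm 1 we have $\boldsymbol c_t=0$ and $\mathrm E_t\|\xi_t\|^2=\|\boldsymbol\delta_t\|^2\le\lambda_t^2\sigma^2$. Hence $R^2\le D^2/\Lambda_1+(L^2+\sigma^2)J+W$, and (6) gives $\sigma\mathcal M(\boldsymbol\delta)\le\sigma^2B$. Inserting these and $\frac12(R+LK)^2\le R^2+L^2K^2$ into (10) proves (9). □

**Remarks.** Bumin & Huang apply the Lipschitz bound at every iteration to the displacement between the two proximal points. We apply it to a moving average of the expected displacements, in which much of the motion cancels.

The moving comparison point $v_t$ is due to Zamani & Glineur (2025). It was used for stochastic gradients by Liu & Zhou (2024), and for deterministic Douglas-Rachford splitting with a smooth term by Liu & Hu (2026). The auxiliary run in Lemma 2.3 is in the spirit of the noise-driven sequence of Nemirovski et al. (2009).

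For a constant step $\lambda$, we have $\theta_t=1/(T-t+1)$ and $\eta_t=2/(T-t)$ for $t<T$. The right side of (9) is then at most $D^2/(\lambda T)+\lambda\sigma^2(2+\ln T)+9\lambda L^2$. As with subgradient methods (Jain et al., 2019), steps that decay toward the horizon do better. Given $\Lambda>0$, let

$$\lambda_t=\tau(T-t+6)(T-t+7)\ \ (t<T),\qquad\lambda_T=112\tau,\qquad\tau=\frac{3\Lambda}{(T+5)(T+6)(T+7)}. \tag{12}$$

The shift and the last step ensure $\theta_t\le1/3$ for $t<T$, which is needed in §2.3.

**Corollary 2.5** (Quadratically decaying step sizes)**.** *The schedule (12) satisfies*

$$\Lambda_1=\Lambda,\qquad B+J\le\frac{6\Lambda}T,\qquad J+K^2\le\frac{100\Lambda}{T^2}. \tag{13}$$

*Consequently, under Assumption 2.1, Algorithm 1 satisfies*

$$\mathrm EF(w_T)-F_\star\le\frac{D^2}\Lambda+\Lambda\Big(\frac{6\sigma^2}T+\frac{100L^2}{T^2}\Big). \tag{14}$$

*For the minimizing $\Lambda$, this is at most $5\sigma D/\sqrt T+20LD/T$.*

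*Proof.* The case $T=1$ is immediate, so let $T\ge2$. With $j=T-t+6$, we have $\Lambda_t=\tau j(j+1)(j+2)/3$ for $t\le T$ and $\theta_t=3/(j+2)$ for $t<T$. Since $1/\Lambda_t+\theta_t/\Lambda_{t+1}=1/\Lambda_{t+1}$,

$$B+J=112\tau+3\tau\sum_{j=7}^{T+5}\frac{j(j+1)}{j-1}\le112\tau+4\tau\sum_{j=7}^{T+5}j=2\tau\big((T+5)(T+6)+14\big)\le\frac{6\Lambda}T.$$

Each term of $J$ equals $9\tau j(j+1)/((j-1)(j+2))\le10\tau$. For $t\le T-2$ we have $\eta_t=4/(j+1)$, so $\lambda_t\eta_t^2\le16\tau$. The last two terms of $K^2$ are $504\tau$ and $112\tau$. Thus $J+K^2\le\tau(26T+574)$, and (13) follows from $\tau\le3\Lambda/(T^2(T+18))$. Now apply Theorem 2.4. □

The constant-step, averaged output considered by Bumin & Huang also improves.

**Proposition 2.6** (Constant step sizes)**.** *Under Assumption 2.1, run Algorithm 1 with $\lambda_t=\lambda=D/(L+\sigma\sqrt T)$. Then $\hat w=\frac1T\sum_tw_t$ satisfies*

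$$\mathrm EF(\hat w)-F_\star\le\frac{\sigma D}{\sqrt T}+\frac{2LD}T.$$

*Proof.* Combine (3), (4) and $\lambda_t\sigma\|\boldsymbol\delta_t\|-\frac12\|\boldsymbol\delta_t\|^2\le\frac12\lambda_t^2\sigma^2$. For any step sizes, this gives

$$2\lambda_t\big(f(m_t)+g(w_t)-F_\star\big)+\lambda_t\mu\|w_t-w_\star\|^2\le\|z_t-w_\star\|^2-\mathrm E_t\|z_{t+1}-w_\star\|^2+\lambda_t^2\sigma^2. \tag{15}$$

By convexity and the Lipschitz property,

$$F(\hat w)\le\frac1T\sum_t\big(f(m_t)+g(w_t)\big)+\frac LT\Big\|\sum_tu_t\Big\|.$$

Here $\sum_tu_t=z_{T+1}-z_1-\sum_t\xi_t$, and $\mathrm E\|\sum_t\xi_t\|^2\le T\lambda^2\sigma^2$. With $Z^2=\mathrm E\|z_{T+1}-w_\star\|^2$, we get

$$\mathrm EF(\hat w)-F_\star\le\frac{D^2-Z^2}{2\lambda T}+\frac{\lambda\sigma^2}2+\frac{L(D+Z+\lambda\sigma\sqrt T)}T\le\frac{D^2}{2\lambda T}+\frac{LD}T+\frac{\lambda(L+\sigma\sqrt T)^2}{2T}.$$

Substitute the value of $\lambda$. □

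### 2.2 Strongly convex case

For a strongly convex regularizer, the leading term in the bound of Bumin & Huang has order $G^2/(\mu T)$. We replace it by $\sigma^2/(\mu T)$, using step sizes that depend only on $\mu$ and $T$.

**Theorem 2.7.** *Suppose Assumption 2.1 holds, $\mu>0$ and $T\ge2$. Run Algorithm 1 with $\lambda_t=4/(\mu t)$ for $t\le N=\lfloor T/2\rfloor$. Then continue with the schedule (12) for horizon $T-N$ and $\Lambda=1/\mu$. For an absolute constant $C$,*

$$\mathrm EF(w_T)-F_\star\le C\Big(\frac{\sigma^2}{\mu T}+\frac{L^2}{\mu T^2}+\frac{\mu D^2}{T^3}\Big).$$

*Proof.* The absolute constant $C$ may change from line to line. Choose $s\in\partial f(w_\star)$ with $-s\in\partial g(w_\star)$. Then $\|s\|\le L$ and

$$f(m_t)+g(w_t)-F_\star\ge\langle s,u_t\rangle+\frac\mu2\|w_t-w_\star\|^2.$$

For $t\le N+1$, let $x_t=z_t-w_\star+4s/(\mu t)$. For $t\le N$, let $x_t^+=z_{t+1}-w_\star+\lambda_ts$. Since $u_t=\mathrm E_t(z_{t+1}-z_t)$, inequality (15) implies

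$$\mathrm E_t\|x_t^+\|^2+2\lambda_t\mu\|w_t-w_\star\|^2\le\|x_t\|^2+\lambda_t^2\sigma^2.$$

Also $x_t^+=(w_t-w_\star)+(m_t-r_t+\lambda_ts)+\xi_t$. By Lemma 2.2,

$$\mathrm E_t\|x_t^+\|^2\le2\|w_t-w_\star\|^2+8\lambda_t^2L^2+\lambda_t^2\sigma^2.$$

Eliminating $\|w_t-w_\star\|^2$ gives

$$\mathrm E\|x_t^+\|^2\le\frac t{t+4}\mathrm E\|x_t\|^2+\lambda_t^2\sigma^2+8\mu\lambda_t^3L^2.$$

Next, $\|x_{t+1}-x_t^+\|\le4L/(\mu t(t+1))$. Young's inequality $\|a+b\|^2\le\frac{t+4}{t+3}\|a\|^2+(t+4)\|b\|^2$ yields

$$\mathrm E\|x_{t+1}\|^2\le\frac t{t+3}\mathrm E\|x_t\|^2+\frac C{\mu^2}\Big(\frac{\sigma^2}{t^2}+\frac{L^2}{t^3}\Big).$$

Multiply by $(t+1)(t+2)(t+3)$ and sum over $t\le N$. Using $\mathrm E\|x_1\|^2\le2D^2+32L^2/\mu^2$ and the definition of $x_{N+1}$, we obtain

$$\mathrm E\|z_{N+1}-w_\star\|^2\le C\Big(\frac{D^2}{T^3}+\frac{\sigma^2}{\mu^2T}+\frac{L^2}{\mu^2T^2}\Big).$$

Apply (14) to the remaining $T-N\ge T/2$ iterations. □

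### 2.3 Convergence of mini-batch SDRS

Theorem 2.4, Corollary 2.5, Proposition 2.6 and Theorem 2.7 also hold for scheme (2), for every $p$. To see this, give $(\mathbb R^d)^p$ the squared norm $\frac1p\sum_k\|w^{(k)}\|^2$. Take the losses $\frac1p\sum_kf_{i_k}(w^{(k)})$, indexed by $(i_1,\dots,i_p)$. Take the regularizer equal to $g(w)$ at $(w,\dots,w)$ and to $+\infty$ elsewhere. Then (2) is Algorithm 1 for this problem, and $L,\sigma,\mu,D$ are unchanged.

With memory, we obtain a faster rate.

**Theorem 2.8.** *Suppose Assumption 2.1 holds and $1\le p\le n$. Let $\nu=(n-1)/(p-1)$, with $\nu=\infty$ if $p=1$, and put*

$$M_T=\sqrt{L^2+\sigma^2\min\{T,\nu\}}.$$

- *Algorithm 2 with the schedule (12) and $\Lambda=DT/(25M_T)$ satisfies*

$$\mathrm EF(w_T)-F_\star\le\frac{31M_TD}T. \tag{16}$$

- *If $\mu>0$ and $0<\varepsilon<L^2/(2\mu)$, restarted runs of Algorithm 2 reach expected gap $\varepsilon$ in a total of*

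$$\mathcal O\Big(\frac L{\sqrt{\mu\varepsilon}}+\min\Big\{\frac{\sigma^2}{\mu\varepsilon},\ \frac{\sigma\sqrt\nu}{\sqrt{\mu\varepsilon}}\Big\}\Big)$$

  *iterations. For $p=1$, the minimum means its first entry.*

*Proof.* For $p=1$, (16) follows from (14). Let $p\ge2$ and $\pi=1/\nu$. Since $\boldsymbol\delta_t$ has mean zero, sampling without replacement gives

$$\mathrm E_t[\xi_t\mid i\in S_t]=\frac{1-\pi}p\,\delta_{t,i},\qquad \mathrm E_t\|\xi_t\|^2=\frac{1-\pi}p\|\boldsymbol\delta_t\|^2.$$

For $i\in S_t$ we have $\Delta_{t,i}=\delta_{t,i}-\xi_t$, so $n\|\boldsymbol\Delta_t\|^2=\sum_{i\in S_t}\|\delta_{t,i}\|^2-p\|\xi_t\|^2$. As $(p-1+\pi)/n=\pi$, it follows that

$$\mathrm E_t\boldsymbol\Delta_t=\pi\boldsymbol\delta_t,\qquad\mathrm E_t\|\boldsymbol\Delta_t\|^2=\pi\|\boldsymbol\delta_t\|^2.$$

We now use Lemma 2.3 a second time, in the space of $n$-tuples. The offsets satisfy $\boldsymbol c_1=0$ and

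$$\boldsymbol c_{t+1}=(1-\theta_t)\big(\boldsymbol c_t-\pi\boldsymbol\delta_t+(\pi\boldsymbol\delta_t-\boldsymbol\Delta_t)\big).$$

This is the recursion of the lemma with drift $-\pi\boldsymbol\delta_t$, noise $\pi\boldsymbol\delta_t-\boldsymbol\Delta_t$ and $q_t=0$. Its value of $R^2$ is at most $\pi(1-\pi)W$. Dividing (7) by $\pi$ gives, for every $\beta\ge0$,

$$\mathrm E\Big[\beta\mathcal M(\boldsymbol\delta)+\sum_t\frac{\langle\boldsymbol c_t,\boldsymbol\delta_t\rangle}{\Lambda_t}\Big]\le\frac{\pi W}2+\frac{\big(\sqrt{\pi(1-\pi)W}+\beta K\big)^2}{2\pi}\le\frac12\big(\sqrt W+\beta K\sqrt\nu\big)^2.$$

We can take $\beta=\sigma$. Alternatively, we can take $\beta=0$ and use $\mathrm E\mathcal M(\boldsymbol\delta)\le\sqrt{BW}$, which follows from (6) and Cauchy–Schwarz. The expectation on the right of (10) is therefore at most

$$\tfrac12\big(\sqrt W+\Gamma\big)^2,\qquad\Gamma^2=\sigma^2\min\{B,\nu K^2\}.$$

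For $t<T$ we have $\theta_t\le1/3$, so the coefficient of $\mathrm E\|\xi_t\|^2$ in (11) is $1/\Lambda_{t+1}\le3/(2\Lambda_t)$. Together with $\mathrm E_t\|\xi_t\|^2\le\frac12\|\boldsymbol\delta_t\|^2$, this gives

$$R^2\le\frac{D^2}\Lambda+L^2J+\frac34W.$$

Substitute into (10) and apply $\frac12(a+b)^2\le\frac47a^2+4b^2$ to both squares. The coefficient of $W$ becomes $\frac37+\frac47-1=0$. Using (13),

$$\mathrm EF(w_T)-F_\star\le\frac47\Big(\frac{D^2}\Lambda+L^2J\Big)+4L^2K^2+4\Gamma^2\le\frac{4D^2}{7\Lambda}+\frac{400\Lambda M_T^2}{T^2}.$$

The stated $\Lambda$ gives (16), since $100/7+16<31$.

The second claim follows by the standard restart argument (e.g., Hazan & Kale, 2014). The minimizer of $g$ has gap at most $\max_{a\ge0}(La-\mu a^2/2)=L^2/(2\mu)=:\varepsilon_0$. Start there and let $\varepsilon_k=2^{-k}\varepsilon_0$. Run $k$ starts from the preceding output, with zero offsets.

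If that output has expected gap at most $\varepsilon_{k-1}$, strong convexity allows $D^2=4\varepsilon_k/\mu$. By (16), run $k$ reaches $\varepsilon_k$ once $62M_T/T\le\sqrt{\mu\varepsilon_k}$. The least such $T$ has the claimed order with $\varepsilon_k$ in place of $\varepsilon$. That expression grows by a factor of at least $\sqrt2$ per run, so the total has the same order as the last run. □

## 3 Lower Bounds

A *proximal span method* with budget $Q$ makes at most $Q$ calls to operators $\operatorname{Prox}_{\lambda f_i}$ or $\operatorname{Prox}_{\lambda g}$. Each query point, and the output, lies in the linear span of the earlier answers. All choices, including $i$ and $\lambda$, may be adaptive and random. Algorithm 2 with $z_1=0$ and $p=2$ is such a method, with $Q=3T$.

The next result shows that its rate is optimal in this class. The construction adapts the parallel chains of Woodworth & Srebro (2016).

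**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $Q\ge1$, $D>0$ and $0\le\sigma\le L$, some problem satisfying Assumption 2.1 has a minimizer of norm $D$, and the output $w$ of every proximal span method with budget $Q$ satisfies*

$$F(w)-F_\star\ge c\,\frac{\big(L+\sigma\sqrt{\min\{Q,n\}}\big)D}Q.$$

*Proof.* In $\mathbb R^{2N}$, define

$$\mathcal A=\{x:x_1=\gamma,\ x_{2j}=x_{2j+1}\text{ for }1\le j<N\},\qquad\mathcal B=\{x:x_{2j-1}=x_{2j}\text{ for }1\le j\le N\}.$$

Both sets contain $(\gamma,\dots,\gamma)$. If $x_{2N}=0$, Cauchy–Schwarz gives

$$\operatorname{dist}(x,\mathcal A)+\operatorname{dist}(x,\mathcal B)\ge\Big((x_1-\gamma)^2+\frac12\sum_{j<2N}(x_j-x_{j+1})^2\Big)^{1/2}\ge\frac\gamma{2\sqrt N}. \tag{17}$$

The proximal point of a multiple of either distance function lies on the segment from the query to its projection. Each call therefore increases the index of the last nonzero coordinate by at most one.

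For the first instance, take $N=Q$, $\gamma=D/\sqrt{2Q}$, all $f_i=L\operatorname{dist}(\cdot,\mathcal A)$, and $g=L\operatorname{dist}(\cdot,\mathcal B)$. The variance is zero and $F_\star=0$. The last coordinate is never reached, so (17) gives $F(w)\ge LD/(2\sqrt2\,Q)$.

For the second instance, use $\ell=\min\{Q,\lfloor n/2\rfloor\}$ blocks $x^{(1)},\dots,x^{(\ell)}\in\mathbb R^{2N}$, where

$$N=\lfloor Q/\ell\rfloor+1\le2Q/\ell,\qquad\gamma=D/\sqrt{2N\ell}.$$

Include each of the $2\ell$ functions $\sigma\operatorname{dist}(x^{(k)},\mathcal A)$ and $\sigma\operatorname{dist}(x^{(k)},\mathcal B)$ among the losses $\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ times. Set the remaining losses and $g$ to zero. All losses are $\sigma$-Lipschitz, so Assumption 2.1 holds, and $F_\star=0$.

Reaching the last coordinate of a block takes at least $2N>2Q/\ell$ calls to its losses. Hence (17) applies to at least $\ell/2$ blocks, and

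$$F(w)\ge\frac\ell2\cdot\frac1{4\ell}\cdot\frac{\sigma\gamma}{2\sqrt N}\ge\frac{\sigma D\sqrt\ell}{32\sqrt2\,Q}.$$

Since $\ell\ge\min\{Q,n\}/3$, the harder of the two instances proves the claim. □

Scheme (2) cannot attain this rate, even with only two losses.

**Theorem 3.2.** *For all $T\ge1$ and $\sigma,D>0$, there is a problem in $\mathbb R^2$ with two $\sigma$-Lipschitz losses, $g=0$ and initial distance $D$ such that the following holds. For every batch size and all step sizes, every deterministic convex combination $\hat w$ of the iterates $w_1,\dots,w_T$ of (2) satisfies*

$$\mathrm EF(\hat w)-F_\star\ge\frac{\sigma D}{3\sqrt T}.$$

*Proof.* Let $\alpha=1/\sqrt{2T}$, $a_\pm=(\alpha,\pm\sqrt{1-\alpha^2})$, $f_\pm(w)=\sigma|\langle a_\pm,w\rangle|$ and $z_1=(D,0)$. Then $w_\star=0$ and $F_\star=0$. Moreover $F(w)\ge\sigma\alpha\,w[1]$, where $w[1]$ denotes the first coordinate.

In the product space of §2.3, each Douglas-Rachford map and each proximal reflection is nonexpansive and fixes the origin. Thus the points $r_t^{(k)}=2w_t-z_t^{(k)}$ satisfy $\frac1p\sum_k\|r_t^{(k)}\|^2\le D^2$.

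Let $\phi$ denote clipping to $[-\lambda_t\sigma,\lambda_t\sigma]$. Then $\operatorname{Prox}_{\lambda_tf_\pm}(r)=r-\phi(\langle a_\pm,r\rangle)a_\pm$. Consequently $w_t-w_{t+1}$ is the average over $k$ of $\phi(\langle a_\pm,r_t^{(k)}\rangle)a_\pm$, with uniformly random signs. Since $\phi$ is odd and $1$-Lipschitz,

$$\frac\alpha2\big|\phi(\langle a_+,r\rangle)+\phi(\langle a_-,r\rangle)\big|\le\frac\alpha2\big|\langle a_++a_-,r\rangle\big|\le\alpha^2\|r\|.$$

It follows that $\mathrm Ew_{t+1}[1]\ge\mathrm Ew_t[1]-\alpha^2D$, so $\mathrm Ew_t[1]\ge D/2$ for all $t\le T$. Therefore $\mathrm EF(\hat w)\ge\sigma\alpha D/2\ge\sigma D/(3\sqrt T)$. □

On the first instance of Theorem 3.1, all copies in (2) coincide, so its error there is $\Omega(LD/T)$. Together with Corollary 2.5 and §2.3, this determines the best worst-case rate of (2). For $\sigma\le L$ it is $\Theta(\sigma D/\sqrt T+LD/T)$, for every batch size.

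## 4 Conclusion

The $1/\sqrt T$ term in the rate of SDRS is governed by the sampling variance, and the last iterate attains it. Larger batches do not improve the worst case of the existing mini-batch scheme. Storing the offsets by sample gives the rate $(L+\sigma\sqrt{\min\{T,n\}})D/T$ with two samples per iteration, which is optimal among proximal span methods for $\sigma\le L$. The optimal schedules require the horizon in advance, Algorithm 2 stores $n$ vectors, and we do not claim that its dependence on large batch sizes is optimal.
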